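# Port-based teleportation from two senders needs exponentially long messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the convex-split lemma, one sender can deliver $n$ qubits at constant error, using $2n+O(1)$ bits, to a receiver who does nothing but select a port. We show that two senders who cannot communicate need exponentially long messages for such a receiver. This holds for any number of ports and any finite-dimensional entangled resource. When one sender holds a one-time-padded state of $n$ qubits and the other holds the key, the optimal total message length at entanglement fidelity $f$ is $\Theta(f4^n\log(f2^n))$, for $2^{1-n}\le f\le1-\varepsilon$ with $\varepsilon$ fixed. The classical fidelity $2^{-n}$ costs only $2n$ bits. When each sender holds half of a state of $2n$ qubits, the cost at fixed fidelity in $(0,1)$ lies between $\Omega(n4^n)$ and $O(n16^n)$. It stays exponential if the senders first exchange $(2-\varepsilon)n$ classical bits. Our tool is a *two-sided split* lemma, which divides the entanglement of each port between the senders and bounds how far a message can move this division.

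---

A quantum message can be delivered to a receiver who performs no decoding. In *port-based teleportation*, due to Ishizaka and Hiroshima [1], the receiver holds many registers, called ports, and the message only tells him which one to keep. Anshu, Devabathini and Jain [2] showed with their convex-split lemma that this restriction is essentially free. At constant error, a one-way quantum message can be placed in a port using a number of bits equal to its max-information plus a constant. For $n$ qubits this is at most $2n+O(1)$. Since no correction is needed, the receiver can work on all his ports before the message arrives. This property underlies general protocols for non-local computation [3], constructions of Bell inequalities [4] and the parallelization of unitaries [5].

In non-local computation the state is usually not in one place. It is split between two parties, or one party holds it up to a Pauli error that only the other knows. So it is natural to ask whether *two* senders, speaking simultaneously, can place a state in a port with short messages. They can if the data are classical, if the receiver may apply a Pauli correction, or if one sender may first send $2n$ bits to the other.

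The known method for several parties is to chain port-based teleportations, with each intermediate party forwarding all of its ports [4, 6]. This produces one index per port, and hence an exponentially long message. The two-sender protocol of Anshu, Jain and Warsi [7] has short messages, but its receiver picks a separate register for each sender, so he cannot act jointly on the pair in advance. The lower bounds in [8–10] concern the number of ports or the size of the resource for one sender. In neighbouring simultaneous models, exponential costs have recently turned out to be avoidable. Private simultaneous messages need only quasi-polynomial length [11], and conditional disclosure of secrets needs only polynomially many qubits [12].

Here we show that the exponential cost is unavoidable for ports. We prove one inequality that holds for every resource state and bounds the conditional mutual information carried by the messages. For an encrypted state it gives the optimal communication up to constant factors, and in one regime it gives the leading constant. The messages must be exponentially longer than the inputs as soon as the fidelity exceeds that of measuring the state by a constant factor.

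### Preliminaries

All registers are finite-dimensional, $\log$ is to base 2, and $d=2^n$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\mathrm S(P|Q)$ for conditional entropy, and $\mathrm I(M:P|A)$ for conditional mutual information. The state $\Phi$ is maximally entangled, and $W_k$, $k\in\{0,1\}^{2n}$, are the $n$-qubit Pauli operators. Identity factors are omitted.

A *task* consists of pure states $\alpha_{R_AX}$ and $\beta_{R_BY}$, and a projector $T$ on $R_AR_BP$. Alice receives $X$, Bob receives $Y$, and Charlie outputs $P$. A referee holds $R_AR_B$ and accepts if the test $T$ passes. Define
$$\delta_A=\|\mathrm{Tr}_{R_A}(\alpha_{R_A}T)\|,\qquad \delta_B=\|\mathrm{Tr}_{R_B}(\beta_{R_B}T)\|.$$
These bound the chance of passing without Alice's input and without Bob's input, respectively. Let $\gamma>0$ be a number such that
$$\|TZ\|^2\le\gamma\,\|\mathrm{Tr}_P(ZZ^\dagger)\| \tag{1}$$
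for every further register $Q$ and every operator $Z$ on $QP$. A test for maximal entanglement has $\gamma=1/|P|$, which is the fidelity obtained by measuring and re-preparing a state.

In a *port-based protocol*, the parties share any state $\theta$ on $E_AE_BP_1\dots P_N$, where Charlie holds the ports $P_j\equiv P$. Alice applies an isometry $XE_A\to AM_A$ and Bob applies an isometry $YE_B\to BM_B$. Charlie measures the messages $M_AM_B$ with a POVM $\{G_j\}$ and outputs $P_j$. The *success* $f$ is the probability that the referee accepts. The costs $c_A,c_B$ are the message lengths in bits, with a qubit counted as two bits. We take $\theta$ to be pure, giving any purifying register to Alice.

### Simultaneous protocols and two-sided split

Consider first classical data. Alice holds $w\oplus a$ and Bob holds the key $a$. Charlie prepares one port in each basis state, hears both strings, and selects the port $|w\rangle$. The cost is $2n$ bits.

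Now let Alice hold a quantum state with a Pauli key known to Bob. Suppose the ports are maximally entangled with Alice. She does not know the key, so her measurement has to prepare a suitable port for each of the $4^n$ keys. As with random access codes [13], one expects a short message to reveal little about most ports, and so this should fail. If the ports are entangled with Bob, he faces the same problem, because he does not have the state. By monogamy, they cannot be maximally entangled with both.

This intuition is not a proof. In a general resource state, a port need not belong to either sender. Also, each port may be selected with very small probability, so an approximation that is good for a typical port need not apply to the selected one. We therefore use an exact identity between vectors.

For a state $\sigma_{QP}$, write $\sigma_{QP}=\sum_\lambda\lambda\Pi_\lambda$ and $\sigma_Q=\sum_\mu\mu\Gamma_\mu$, summing over the distinct nonzero eigenvalues. For $t>0$, define the operator
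$$Z_t(\sigma_{QP})=\sum_{\mu,\lambda}\frac{t\lambda}{t\lambda+\mu}\,\Gamma_\mu\Pi_\lambda . \tag{2}$$
Informally, it picks out the part of the state in which $Q$ purifies $P$.

**Lemma (Two-sided split).** *The following hold for all $t>0$.*

1. *For every pure state $\theta_{QPQ^c}$,*
$$Z_t(\theta_{QP})|\theta\rangle+Z_{1/t}(\theta_{Q^cP})|\theta\rangle=|\theta\rangle .$$
2. *For every state $\sigma_{QP}$, the operator $Z_t=Z_t(\sigma_{QP})$ satisfies $\|\mathrm{Tr}_P(Z_tZ_t^\dagger)\|\le t/4$.*
3. *Let $|\sigma\rangle$ purify $\sigma_{QP}$, let $V:Q\to Q'F$ be an isometry, and let $\sigma'_{Q'P}=\mathrm{Tr}_F(V\sigma_{QP}V^\dagger)$. Then*
$$\int_0^\infty\big\|\big(VZ_t(\sigma_{QP})-Z_t(\sigma'_{Q'P})V\big)|\sigma\rangle\big\|^2\,\frac{dt}{t}\le(\ln2)\big[\mathrm S(P|Q')_{\sigma'}-\mathrm S(P|Q)_\sigma\big].$$

### Incompressibility of two simultaneous messages

For a port-based protocol, define
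$$I_A=\mathrm I(M_A:P_1\dots P_N|A),\qquad I_B=\mathrm I(M_B:P_1\dots P_N|B),$$
evaluated before Charlie measures. These are the quantities that govern state redistribution [14], with the ports as the reference system. They satisfy $I_A\le c_A$ and $I_B\le c_B$. For $x>1$, put
$$\eta(x)=1-\frac{1-1/x}{\ln x}.$$
This function increases from $0$ to $1$, and $\eta(2)^2>1/13$.

**Theorem 1.** *For every task, every port-based protocol with success $f>\gamma$ satisfies*
$$\sqrt{\delta_BI_A}+\sqrt{\delta_AI_B}\ \ge\ \eta(f/\gamma)\sqrt{2f\log(f/\gamma)} .$$

We outline the proof here and give it in Appendix C. For port $j$, place the earlier ports on Alice's side and the later ports on Bob's side. Part 1 of the lemma writes $|\theta\rangle$ as a sum of two terms, one for each sender. Each sender's isometry commutes with the other sender's operator. So the identity survives both isometries up to two error vectors, each produced by one sender alone.

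By part 2, the main terms do little better in the test than a classical protocol. By part 3 and the chain rule, the squared norms of Alice's errors, summed over *all* ports, are controlled by $I_A$. Her error vectors do not involve Bob's input, so only a fraction $\delta_B$ of their weight passes the test. The same holds with the roles exchanged. The factors $\delta_A$ and $\delta_B$ make the bound exponential.

### Application: Teleporting an encrypted state

In the *encrypted task*, Alice receives $n$ qubits and Bob receives a uniformly random key $k$. The selected port should contain Alice's input with $W_k$ applied to it. Formally, $\alpha=\Phi$ and
$$|\beta\rangle=\frac1d\sum_k|k\rangle_{R_B}|k\rangle_Y,\qquad T=\sum_k|k\rangle\langle k|_{R_B}\otimes W_k\Phi_{R_AP}W_k^\dagger ,$$
where $W_k$ acts on $P$. The success is the entanglement fidelity averaged over $k$.

**Theorem 2.** *Consider port-based protocols for the encrypted task.*

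1. *Success $1/d$ is achievable with $c_A=c_B=n$. Success $f>1/d$ requires*
$$\sqrt{c_A}+\sqrt{c_B}\ge\eta(fd)\sqrt{2fd^2\log(fd)} .$$
2. *Fix $\varepsilon\in(0,1)$. For $2/d\le f\le1-\varepsilon$, the least value of $c_A+c_B$ giving success at least $f$ is $\Theta(fd^2\log(fd))$. The constants depend only on $\varepsilon$.*
3. *Let $f\to0$ and $fd\to\infty$, and restrict Alice to $2n$ bits. Then the least cost for Bob is $(2+o(1))fd^2\log(fd)$.*

*The upper bounds use classical messages.*

At constant fidelity the cost is thus $\Theta(n4^n)$, compared with $2n+O(1)$ when Alice knows the key. Part 1 also shows that messages of length $o(2^n)$ give fidelity at most $(1+o(1))2^{-n}$. With such messages, unlimited entanglement gives no leading-order gain over measuring the state.

### Application: Teleporting a state held in two halves

In the *two-halves task*, Alice and Bob each receive $n$ qubits, and one port of $2n$ qubits should contain both inputs. Here $\alpha=\beta=\Phi$ and $T=\Phi_{(R_AR_B)P}$, so the success is again the entanglement fidelity. We also allow the senders a conversation of $s$ classical bits, in any number of rounds, before they send their messages.

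**Theorem 3.** *Suppose a port-based protocol for the two-halves task, preceded by an $s$-bit conversation, has success $f$. If $x=2^{2n-s}f\ge2$, then*
$$c_A+c_B\ge\tfrac1{13}\,x\log x .$$
*For fixed $f<1$, a cost of $O(n16^n)$ is achievable with $s=0$, and a cost of $4n+O(1)$ is achievable with $s=2n$.*

So at constant fidelity, messages of polynomial length require $s\ge2n-O(\log n)$. This is almost enough to teleport one half of the state to the other sender.

### Application: Instantaneous measurements

The ports can be moved from the protocol into the task. An *instantaneous implementation* of a joint measurement [15, 3] consists of arbitrary local measurements on the inputs and a shared state, followed by classical processing of the outcomes. Its error is the largest trace distance from the ideal joint state of the outcome and a reference system.

**Corollary 4.** *For $n\ge2$ there is a three-party measurement with $3\cdot4^n$ outcomes, on inputs of $n$, $2n$ and $3n4^n$ qubits, with the following property. In every instantaneous implementation with error at most $1/4$, the outcomes of the first two parties have total length at least $(n-1)4^n/26$ bits. This holds however long the third party's outcome is.*

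### Conclusion

A receiver who only selects a port costs one sender a constant number of extra bits at constant error. He costs two senders exponentially many. For encrypted states we have determined this cost up to constant factors.

For the two-halves task, a gap remains between $n4^n$ and $n16^n$. Our results also do not give a superlinear lower bound for general non-local computation. Theorems 1–3 restrict the receiver, and the third input in Corollary 4 is exponentially large.

## Appendix A. Preliminaries

The entanglement fidelity of a channel $\Lambda$ is $\langle\Phi|(\mathrm{id}\otimes\Lambda)(\Phi)|\Phi\rangle$. In dimension $r$ it equals $r^{-2}\sum_i|\mathrm{Tr}K_i|^2$, where the $K_i$ are Kraus operators of $\Lambda$. We use three known facts.

**Fact A.1 (Conditional mutual information).** We have $\mathrm I(M:C|A)\le2\log|M|$. The bound improves to $\log|M|$ if the state on $MCA$ is classical on $M$. For a pure state on $MCAD$, we have $\mathrm I(M:C|A)=\mathrm I(M:C|D)$.

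This gives $I_A\le c_A$ and $I_B\le c_B$. For a classical message, $A$ keeps a copy of $M_A$. We then apply the last identity first, since the state is classical on $M_A$ once $A$ is traced out.

**Fact A.2 (One-sender teleportation [2, 3]).** With $N$ maximally entangled pairs of dimension $r$, there is a one-sender port-based protocol whose channel has entanglement fidelity at least $N/(N+r^2)$. Its message is the index of the port.

**Fact A.3 (Pauli twirl).** Conjugating a channel on qubits by a uniformly random Pauli operator gives a mixture of Pauli conjugations. The weight of the identity in this mixture is the entanglement fidelity of the channel.

## Appendix B. A two-sided split lemma

**Proof of part 1.** Let $\Gamma_\mu$ and $\Gamma^c_\lambda$ be the spectral projectors of $\theta_Q$ and $\theta_{Q^c}$. By the Schmidt decomposition, the $\lambda$-eigenprojector of $\theta_{QP}$ acts on $|\theta\rangle$ as $\Gamma^c_\lambda$ does. Likewise, the $\mu$-eigenprojector of $\theta_{Q^cP}$ acts on $|\theta\rangle$ as $\Gamma_\mu$ does. Hence
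$$Z_t(\theta_{QP})|\theta\rangle=\sum_{\mu,\lambda}\frac{t\lambda}{t\lambda+\mu}\Gamma_\mu\Gamma^c_\lambda|\theta\rangle,\qquad 
Z_{1/t}(\theta_{Q^cP})|\theta\rangle=\sum_{\mu,\lambda}\frac{\mu}{\mu+t\lambda}\Gamma^c_\lambda\Gamma_\mu|\theta\rangle .$$
The two families of projectors commute, and the coefficients add to $1$. So the sum is $|\theta\rangle$. ∎

**Proof of part 2.** We use the Fourier transform
$$\int_{\mathbb R}\frac{e^{iuy}}{\cosh\pi u}\,du=\frac1{\cosh(y/2)} .$$
In particular, $du/\cosh\pi u$ is a probability measure. For $w>0$, setting $y=\ln w$ gives
$$\frac w{1+w}=\frac12\int_{\mathbb R}\frac{w^{1/2+iu}}{\cosh\pi u}\,du .$$
Take $w=t\lambda/\mu$ in (2). With powers taken on the supports,
$$Z_t=\frac{\sqrt t}2\int_{\mathbb R}\frac{t^{iu}\,Y_u}{\cosh\pi u}\,du,\qquad Y_u=\sigma_Q^{-1/2-iu}\,\sigma_{QP}^{1/2+iu}.$$
The operator $\mathrm{Tr}_P(Y_uY_u^\dagger)=\sigma_Q^{-1/2-iu}\sigma_Q\,\sigma_Q^{-1/2+iu}$ is a projector.

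For a unit vector $\phi$ in $Q$, the quantity $\langle\phi|\mathrm{Tr}_P(ZZ^\dagger)|\phi\rangle^{1/2}$ is the Hilbert–Schmidt norm of $(\langle\phi|\otimes I_P)Z$. It is therefore a seminorm in $Z$, and it is at most $1$ at each $Y_u$. By the triangle inequality it is at most $\sqrt t/2$ at $Z_t$. ∎

**Proof of part 3.** Write $Z_t=Z_t(\sigma_{QP})$ and $Z'_t=Z_t(\sigma'_{Q'P})$. For an operator $Z$ on $QP$, define
$$q_t(Z)=\|(1-Z)|\sigma\rangle\|^2+\frac1t\,\mathrm{Tr}\big[(\sigma_Q\otimes I_P)ZZ^\dagger\big].$$
Define $q'_t$ in the same way from $\sigma'$, using its purification $V|\sigma\rangle$.

The support of $\sigma_{QP}$ lies in that of $\sigma_Q\otimes I_P$. So (2) gives
$$t(1-Z_t)\sigma_{QP}=\sum_{\mu,\lambda}\frac{t\lambda\mu}{t\lambda+\mu}\Gamma_\mu\Pi_\lambda=\sigma_QZ_t . \tag{3}$$
When we expand $q_t(Z_t+D)$, the cross term is
$$2\,\mathrm{Re}\,\mathrm{Tr}\big[D^\dagger\big(t^{-1}\sigma_QZ_t-(1-Z_t)\sigma_{QP}\big)\big],$$
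which vanishes by (3). Dropping one nonnegative quadratic term, we obtain
$$q_t(Z)\ge q_t(Z_t)+\|(Z-Z_t)|\sigma\rangle\|^2\quad\text{for every }Z. \tag{4}$$

Now take $Z=V^\dagger Z'_tV$ and put $|\xi\rangle=(1-VV^\dagger)Z'_tV|\sigma\rangle$. Splitting vectors along the range of $V$ and its orthogonal complement gives
$$\|(1-Z'_t)V|\sigma\rangle\|^2=\|(1-Z)|\sigma\rangle\|^2+\|\xi\|^2,$$
$$\|(VZ_t-Z'_tV)|\sigma\rangle\|^2=\|(Z_t-Z)|\sigma\rangle\|^2+\|\xi\|^2 .$$
Since $VV^\dagger\le1$, we also have
$$\mathrm{Tr}\big[(\sigma'_{Q'}\otimes I_P)Z'_tZ_t'^\dagger\big]=\mathrm{Tr}\big[(\sigma_Q\otimes I_P)V^\dagger Z'_tZ_t'^\dagger V\big]\ge\mathrm{Tr}\big[(\sigma_Q\otimes I_P)ZZ^\dagger\big].$$
Thus $q'_t(Z'_t)\ge q_t(Z)+\|\xi\|^2$. Combining this with (4),
$$\|(VZ_t-Z'_tV)|\sigma\rangle\|^2\le q'_t(Z'_t)-q_t(Z_t). \tag{5}$$

It remains to integrate. The numbers $p_{\mu\lambda}=\lambda\,\mathrm{Tr}(\Gamma_\mu\Pi_\lambda)$ form a probability distribution, and (3) gives
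$$q_t(Z_t)=\mathrm{Tr}[(1-Z_t)\sigma_{QP}]=\sum_{\mu,\lambda}\frac{p_{\mu\lambda}}{1+t\lambda/\mu}.$$
For $c>0$ we have $\int_0^\infty\big(\frac1{1+ct}-\frac1{1+t}\big)\frac{dt}t=-\ln c$. Therefore
$$\int_0^\infty\Big(q_t(Z_t)-\frac1{1+t}\Big)\frac{dt}t=\sum_{\mu,\lambda}p_{\mu\lambda}\ln\frac\mu\lambda=(\ln2)\,\mathrm S(P|Q)_\sigma .$$
The same formula holds for $\sigma'$. Integrating (5) against $dt/t$ proves the claim. ∎

*Connection to previous work.* The form $q_t$ comes from the variational formulas of Pusz and Woronowicz [16] and Kosaki [17]. Part 3 is a version of the remainder term in Petz's proof of data processing [18], which Carlen and Vershynina made quantitative [19]. Parts 1 and 2 were suggested by the operator extension of weak monotonicity due to Lin, Kim and Hsieh [20]. The new step is to use these properties together on a state on which both senders have acted.

## Appendix C. Incompressibility of two simultaneous messages

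**Proof of Theorem 1.** Absorb the preparation of the inputs into the senders' isometries. This gives isometries
$$V_A:E_A\to AM_AR_A,\qquad V_B:E_B\to BM_BR_B .$$
Let $|v\rangle=V_AV_B|\theta\rangle$, and let $T_j$ be the test applied to port $j$. Then
$$f=\sum_j\big\|\sqrt{G_j}\,T_j|v\rangle\big\|^2 .$$
The senders do not act on $R_AR_B$ or on the ports. Hence
$$V_A^\dagger T_jV_A=\mathrm{Tr}_{R_A}(\alpha_{R_A}T_j)\le\delta_A,\qquad V_B^\dagger T_jV_B=\mathrm{Tr}_{R_B}(\beta_{R_B}T_j)\le\delta_B. \tag{6}$$

*The error vectors.* With $P_j$ in the role of $P$, define
$$Z^A_{j,t}=Z_t(\theta_{E_AP_{<j}P_j}),\qquad \tilde Z^A_{j,t}=Z_t(v_{AP_{<j}P_j}),$$
$$Z^B_{j,t}=Z_t(\theta_{E_BP_{>j}P_j}),\qquad \tilde Z^B_{j,t}=Z_t(v_{BP_{>j}P_j}),$$
and
$$|e^A_{j,t}\rangle=(V_AZ^A_{j,t}-\tilde Z^A_{j,t}V_A)|\theta\rangle,\qquad |e^B_{j,t}\rangle=(V_BZ^B_{j,t}-\tilde Z^B_{j,t}V_B)|\theta\rangle .$$
Put $\epsilon_A(t)=\sum_j\|e^A_{j,t}\|^2$ and $\epsilon_B(t)=\sum_j\|e^B_{j,t}\|^2$.

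The marginal $v_{AP_{\le j}}$ does not depend on $V_B$. So part 3 of the lemma applies with $Q=E_AP_{<j}$, $Q'=AP_{<j}$ and $F=M_AR_A$. Sum over $j$ and use the chain rule. Writing $C=P_1\dots P_N$, we get
$$\int_0^\infty\epsilon_A(t)\frac{dt}t\le(\ln2)\big[\mathrm S(C|A)_v-\mathrm S(C|E_A)_\theta\big]=(\ln2)\,I_A. \tag{7}$$
The last equality holds because $X$ is independent of $\theta$, so that $\mathrm S(C|E_A)=\mathrm S(C|XE_A)=\mathrm S(C|AM_A)$. The chain rule in the reverse order gives the same bound for $\epsilon_B$ and $I_B$.

*The split of the final state.* Part 1 of the lemma, with $Q=E_AP_{<j}$ and $Q^c=E_BP_{>j}$, gives
$$|\theta\rangle=(Z^A_{j,t}+Z^B_{j,1/t})|\theta\rangle .$$
Apply $V_AV_B$ to both sides. The isometry $V_B$ commutes with $\tilde Z^A_{j,t}$, and $V_A$ commutes with $\tilde Z^B_{j,1/t}$. Therefore
$$|v\rangle=\big(\tilde Z^A_{j,t}+\tilde Z^B_{j,1/t}\big)|v\rangle+V_B|e^A_{j,t}\rangle+V_A|e^B_{j,1/t}\rangle. \tag{8}$$

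*Applying the test.* By (1) and part 2 of the lemma,
$$\big\|T_j\big(\tilde Z^A_{j,t}+\tilde Z^B_{j,1/t}\big)\big\|\le\frac{t^{1/2}+t^{-1/2}}2\sqrt\gamma .$$
The operator $\sqrt{G_j}$ acts only on the messages, so it commutes with $T_j$ and with both operators $\tilde Z$. Apply $\sqrt{G_j}\,T_j$ to (8). On the last two terms, use $G_j\le1$ and (6). This gives
$$\big\|\sqrt{G_j}\,T_j|v\rangle\big\|\le\frac{t^{1/2}+t^{-1/2}}2\sqrt\gamma\,\big\|\sqrt{G_j}|v\rangle\big\|+\sqrt{\delta_B}\,\|e^A_{j,t}\|+\sqrt{\delta_A}\,\|e^B_{j,1/t}\| .$$
Take the $\ell_2$ norm over $j$. Since $\sum_jG_j=1$, the triangle inequality gives, for every $t>0$,
$$\sqrt f\le\frac{t^{1/2}+t^{-1/2}}2\sqrt\gamma+\sqrt{\delta_B\,\epsilon_A(t)}+\sqrt{\delta_A\,\epsilon_B(1/t)}. \tag{9}$$

*Averaging over $t$.* Let $x=f/\gamma>1$. Average (9) with the probability measure $dt/(2t\ln x)$ on $[1/x,x]$, which is invariant under $t\mapsto1/t$. The first term on the right averages to
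$$\frac{x^{1/2}-x^{-1/2}}{\ln x}\sqrt\gamma=(1-\eta(x))\sqrt f .$$
By Jensen's inequality and (7), the average of $\sqrt{\epsilon_A(t)}$ is at most $\sqrt{I_A/(2\log x)}$. The same holds for Bob. Hence
$$\eta(x)\sqrt f\le\frac{\sqrt{\delta_BI_A}+\sqrt{\delta_AI_B}}{\sqrt{2\log x}} ,$$
which is the theorem. ∎

We will use the following consequence. Suppose $\delta_A,\delta_B\le\delta$ and $f\ge2\gamma$. Since $(\sqrt{c_A}+\sqrt{c_B})^2\le2(c_A+c_B)$ and $\eta(2)^2>1/13$,
$$c_A+c_B\ge\frac{f\log(f/\gamma)}{13\,\delta}. \tag{10}$$
Randomness shared with Charlie does not affect this bound, because we may fix its best value.

## Appendix D. Communication bounds on teleporting an encrypted state

This appendix proves Theorem 2.

### Lower bound

The $d^2$ states $W_k|\Phi\rangle$ are maximally entangled and form an orthonormal basis. So for any operator $Z$ on $QP$,
$$TZZ^\dagger T=T\otimes\frac{\mathrm{Tr}_P(ZZ^\dagger)}d,\qquad \mathrm{Tr}_{R_A}(\alpha_{R_A}T)=\frac{I}{d^2},\qquad \mathrm{Tr}_{R_B}(\beta_{R_B}T)=\frac I{d^2}.$$
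Thus $\gamma=1/d$ and $\delta_A=\delta_B=1/d^2$. Theorem 1 gives the inequality in part 1, and (10) gives the lower bound in part 2.

In part 3 we have $\eta(fd)\to1$ and $c_A\le2n=o(fd^2)$. Part 1 then gives $c_B\ge(2-o(1))fd^2\log(fd)$.

### Upper bound

For success $1/d$, Charlie prepares one port in each basis state. Alice measures her input in the computational basis and sends the outcome $z$. Bob sends the string $a$ for which $W_k|z\rangle\propto|z\oplus a\rangle$. Charlie selects the port $|z\oplus a\rangle$.

For higher success, we measure part of the input and send the rest by the chaining method of [4, 6]. Choose a power of two $r\le d$ and positive integers $N_1,N_2$. Write $X=X_1X_2$ with $|X_2|=r$. Correspondingly, write $W_k=W_{k_1}\otimes W_{k_2}$, where $W_{k_1}|z\rangle\propto|z\oplus a\rangle$.

For each basis label $z$ of $X_1$, Alice and Bob share $N_1$ maximally entangled pairs of dimension $r$. Call Bob's halves $B_{z,i}$. For each basis label $w$ and each $i\le N_1$, Bob and Charlie share $N_2$ such pairs. Charlie's port $(w,i,l)$ consists of a register in the state $|w\rangle$ and his half of the $l$-th of these pairs. The protocol is as follows.

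1. Alice measures $X_1$ and obtains $z$. She teleports $X_2$ by Fact A.2, using the pairs labelled $z$, and obtains an index $i$. She sends $(z,i)$.
2. For every pair $(z',i')$, Bob applies $W_{k_2}$ to $B_{z',i'}$. He teleports it by Fact A.2, using the pairs labelled $(z'\oplus a,i')$, and obtains an index $l(z',i')$. He sends $a$ and all these indices.
3. Charlie selects the port $(z\oplus a,\,i,\,l(z,i))$.

Steps 1 and 2 act on different registers and need no communication between the senders. The costs are
$$c_A=\Big\lceil\log\frac{N_1d}r\Big\rceil,\qquad c_B\le n+\frac{N_1d}r\lceil\log N_2\rceil. \tag{11}$$

On $X_1$, the protocol applies complete dephasing followed by $W_{k_1}$. The dephasing has entanglement fidelity $r/d$. On $X_2$, it applies the first teleportation channel, then $W_{k_2}$, then the second teleportation channel. The test undoes $W_{k_2}$, so averaging over $k_2$ twirls the second channel. Keeping only the identity term of the twirl, Facts A.2 and A.3 show that the success is at least
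$$\frac rd\cdot\frac{N_1}{N_1+r^2}\cdot\frac{N_2}{N_2+r^2}. \tag{12}$$

*Part 2.* If $2/d\le f\le1/4$, let $r$ be the least power of two with $r\ge4fd$, and take $N_1=N_2=r^2$. Then $r\le d$, and (12) is at least $f$. By (11), the total cost is at most $3n+2dr\log r$. Since $r<8fd$ and $fd\ge2$, this is $O(fd^2\log(fd))$.

If $1/4<f\le1-\varepsilon$, take $r=d$ and $N_1=N_2=\lceil2d^2/\varepsilon\rceil$. Then (12) is at least $1-\varepsilon$. The cost is $O_\varepsilon(d^2\log d)$, which has the required order.

*Part 3.* Let $\omega=\min\{1/(2f),\log(fd)\}$, so that $\omega\to\infty$. Let $r$ be the least power of two with $r\ge\omega fd$. Then $r\le d$ and $\log r=(1+o(1))\log(fd)$. Put
$$u=\Big(1+\frac1\omega\Big)\frac{fd}r,\qquad N_1=\Big\lceil\frac{ur^2}{1-u}\Big\rceil,\qquad N_2=\lceil\omega r^2\rceil .$$
Here $u\to0$, and (12) is at least $(r/d)\,u/(1+1/\omega)=f$. Moreover,
$$N_1d/r=(1+o(1))fd^2,\qquad \lceil\log N_2\rceil=(2+o(1))\log(fd).$$
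By (11), we eventually have $c_A\le2n$, and $c_B\le(2+o(1))fd^2\log(fd)$. ∎

## Appendix E. Communication bounds on teleporting two halves

This appendix proves Theorem 3.

### Lower bound

The port has dimension $d^2$, and the test is a product of two maximally entangled projectors. So $\gamma=\delta_A=\delta_B=1/d^2$.

A protocol with an $s$-bit conversation acts as $\sum_m\mathcal A_m\otimes\mathcal B_m$, where $m$ ranges over at most $2^s$ transcripts. The local maps $\mathcal A_m$ and $\mathcal B_m$ are completely positive and do not increase the trace. Some transcript $m$ contributes at least $2^{-s}f$ to the success.

Complete $\mathcal A_m$ and $\mathcal B_m$ to channels by adding completely positive maps. This can only increase the acceptance probability. We obtain a port-based protocol with no conversation, the same costs, and success at least $2^{-s}f$. Inequality (10) now gives the claim.

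### Upper bound

Let $s=0$. As in [3], Bob teleports $Y$ to Alice in the standard way and keeps the measurement outcome. Alice applies a shared random Pauli operator to $X$. She now holds all $2n$ qubits, encrypted with a uniformly random key that Bob knows.

They run the protocol of Appendix D on $2n$ qubits. Entanglement fidelity is unchanged when a unitary is moved from after a channel to before it, so the success is as computed there. For fixed $f<1$ the cost is $O(n16^n)$.

If $s=2n$, Bob instead completes the teleportation. Alice then uses Fact A.2 with $r=4^n$ and $N=O(r^2)$, at a cost of $4n+O(1)$ bits. ∎

## Appendix F. Instantaneous measurements

**Proof of Corollary 4.** Let $N=3d^2$. Alice holds $X$ and Bob holds $Y$, as in the encrypted task. The third party holds registers $L_1,\dots,L_N$ of dimension $d$. The joint measurement reads $k$ from $Y$, applies $W_k$ to $X$, and performs the sender's measurement of Fact A.2 on $XL_1\dots L_N$. Its outcome is the index $j$.

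Use the inputs $\alpha$ and $\beta$ of the encrypted task, and let each $L_j$ be maximally entangled with a reference register $P_j$. After the ideal measurement, $P_j$ passes the test with probability at least $N/(N+d^2)=3/4$. After an implementation with error at most $1/4$, it passes with probability at least $1/2$.

The third party's measurement does not act on $R_AX$ or $R_BY$, and we may perform it first. Fix an outcome of it for which the conditional probability of passing is at least $1/2$. The conditional state of Alice's share, Bob's share and $P_1\dots P_N$ is independent of $R_AXR_BY$. It is therefore a valid resource for a port-based protocol, whose messages are the outcomes of Alice and Bob.

Apply (10) with $f\ge1/2$, $\gamma=1/d$ and $\delta=1/d^2$. This gives $c_A+c_B\ge(n-1)4^n/26$. ∎
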